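# How Many Centroids Does Stable Sum-of-Squares Clustering Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal centroids of the minimum sum-of-squares clustering problem can disappear under arbitrarily small changes of the data. We study rules without this defect, that is, lower semicontinuous maps assigning at most $K$ centroids to each data set in $\mathbb R^n$, and compare their cost with the optimal cost for $k$ clusters. We prove that, up to logarithmic factors, $nk$ centroids are necessary and sufficient for such a rule to be nearly optimal. This number does not depend on the number of data points. We also determine the best approximation ratio for all $n\ge2$ and all $K\ge k$. With $\Delta=K-k+1$, it is
$$\frac K\Delta\Big(1+k\min\Big\{1,\frac n\Delta\Big\}\Big)^2$$
up to constant factors if $\Delta\le n$ or if $n$ is fixed, and up to a power of $\log(2nk)$ in general. The lower estimates are topological. The upper estimates convert a randomized procedure that is insensitive to resampling into a deterministic stable rule.

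**Keywords:** Clustering problem · global stability · lower semicontinuity · approximation ratio · Euler class · replicability

## 1 Introduction

The minimum sum-of-squares clustering (MSSC) problem asks for $k$ centroids that minimize the mean squared distance from the data points to their nearest centroids. Data are rarely exact, so one also wants the centroids to survive small perturbations.

Cuong, Yao and Yen [5] developed the local theory of this question. At pairwise distinct data, they showed that the optimal value is locally Lipschitz, that the global solution map is locally upper Lipschitz, and that the local solution map has the Aubin property at nontrivial local solutions. These results describe a neighborhood of one data set. They leave open whether good centroids can be chosen stably for *all* data sets at once.

Two other lines of work are close to this question. For moving points, Durocher [6] showed that $k\ge3$ centers of bounded speed guarantee no approximation factor for the $k$-center problem. Van der Hoog et al. [9] obtained factor 2 when the centers may move arbitrarily fast and depend on the whole trajectory. In metric geometry, Kovalev [14, 15] studied Lipschitz retractions between spaces of finite sets with the Hausdorff metric. Akofor and Kovalev [1] bounded their Lipschitz constants from below by using the topology of finite subsets of a circle. We are not aware of published results that determine what additional centroids achieve for the stability of the MSSC problem.

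Our first aim is to find the obstructions to global stability. We prove the lower estimate displayed in the abstract. It shows that no number of centroids independent of $n$ gives a ratio better than order $k^2$. It also shows that a bounded ratio requires order $nk$ centroids. As in [1], the data lie on circles. To defeat the additional centroids, we let many circles rotate and change size independently.

Our second aim is to show that these obstructions are essentially the only ones. We construct stable rules that match the lower estimate for every $K\ge k$, up to the factors stated above.

Our third aim is to approach the optimal value. For every $\varepsilon\in(0,1]$ we obtain a stable rule with ratio $1+\varepsilon$ and at most $Cnk(\varepsilon^{-1}\log(2nk))^C$ centroids, where $C$ is an absolute constant. The main tool is a covering theorem that draws on the notion of a replicable algorithm [7, 10]. All the upper estimates are existence results, and we make no claim about running time.

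Section 2 introduces stable rules. Section 3 proves the lower estimate, Section 4 the covering theorem, and Section 5 the upper estimates.

## 2 Basic Properties of Stable Rules

For $a=(a^1,\dots,a^m)\in\mathbb R^{n\times m}$ and a finite nonempty set $S\subset\mathbb R^n$, put
$$f(S,a)=\frac1m\sum_{i=1}^m\operatorname{dist}(a^i,S)^2,\qquad v(a)=\min_{|S|\le k}f(S,a).$$
We define $f(S,\mu)$ and $v(\mu)$ in the same way for a finitely supported probability measure $\mu$. The data $a$ correspond to $\mu_a=\frac1m\sum_i\delta_{a^i}$. Both $\sqrt{f(S,\cdot)}$ and $\sqrt v$ are 1-Lipschitz for the Wasserstein distance $W_2$.

Open and closed balls are denoted by $B(x,r)$ and $\bar B(x,r)$. The letters $c,C$ stand for positive absolute constants that may change from line to line.

A set-valued map $S$ from a metric space to $\mathbb R^d$ is *lower semicontinuous* (l.s.c.) if $\{a\mid S(a)\cap V\ne\emptyset\}$ is open for every open set $V$. Empty values are allowed. Unions of l.s.c. maps are l.s.c. An l.s.c. map on an open subset remains l.s.c. when extended by $\emptyset$.

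**Definition 1.** A *stable rule with $K$ centroids* is an l.s.c. map $S:\mathbb R^{n\times m}\rightrightarrows\mathbb R^n$ with $1\le|S(a)|\le K$. It has *ratio* $\rho$ if $f(S(a),a)\le\rho\,v(a)$ for all $a$. We denote by $\rho(n,k,K)$ the infimum of those $\rho$ for which such a rule exists for every $m$.

Thus a small perturbation may move a centroid slightly, split it, or create a new one, but it may not destroy one. Every continuous map into $\mathbb R^{n\times K}$ defines a stable rule. So does every weakly continuous map into the probability measures with at most $K$ atoms, by taking supports.

Throughout, $K\ge k$ and
$$\Delta=K-k+1,\qquad \Phi(n,k,K)=\frac K\Delta\Big(1+k\min\Big\{1,\frac n\Delta\Big\}\Big)^2 .$$

The next observation, a quantitative relative of the obstruction in [6], explains why we allow the number of centroids to vary.

**Proposition 1.** *If a continuous map $x:\mathbb R^{n\times m}\to\mathbb R^{n\times K}$ has a finite ratio, then $K\ge\min\{m,2^{k-1}\}$.*

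*Proof.* Suppose that $a$ has exactly $j\le k$ distinct points, one of which occurs $\nu$ times. We show by downward induction on $j$ that at least $\min\{\nu,2^{k-j}\}$ components of $x(a)$ equal this point. Since $v(a)=0$, this holds if $j=k$ or $\nu=1$.

Otherwise, move $\lfloor\nu/2\rfloor$ of the copies to a nearby new point. By induction, the two points together carry at least $\min\{\nu,2^{k-j}\}$ components. Let the displacement tend to zero and use continuity. The case $j=1$ gives the assertion. $\square$

**Proposition 2.** *One has $\rho(n,k,K)\ge1$.*

*Proof.* Take integers $R\ge3$ and $L>K$, and a unit vector $e$. Put mass $R^{-2j}$ at $R^je$ for $j=1,\dots,L$, and the remaining mass at $0$. This is a data set with $m=R^{2L}$ and $v\le L$.

A centroid at distance less than $(1-2/R)R^j$ from $R^je$ has norm in $(2R^{j-1},2R^j)$. Hence any $K$ centroids cost at least $(L-K)(1-2/R)^2$. Let $R,L\to\infty$. $\square$

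**Remark 1.** It suffices to construct rules on the open set $\Omega=\{a\mid v(a)>0\}$. For $v(a)=0$, put $S(a)=\{a^1,\dots,a^m\}$. The extension is l.s.c. because $\operatorname{dist}(a^i,S(a))^2\le m\rho\,v(a)$ for all $a$.

**Remark 2.** We often use partitions of unity as follows. Suppose that at each point of a metric space some object is admissible, and that each object is admissible on an open set. Then there are a locally finite continuous partition of unity $(\lambda_\alpha)$ and objects $X_\alpha$ such that $X_\alpha$ is admissible wherever $\lambda_\alpha>0$.

## 3 Lower Estimates for the Ratio

Let $\mathbb T\subset\mathbb C$ be the unit circle. The *$l$-th moment* of a measure $\kappa$ on $\mathbb T$ is $\int\zeta^l\,d\kappa$, where $l\ge1$.

Carathéodory's theorem [8, §4.1] states that each nonzero vector of $\mathbb C^h$ is the vector of the first $h$ moments of exactly one positive measure with at most $h$ atoms. Hence the normalized moment vector defines a continuous bijection from the compact space of probability measures with at most $h$ atoms onto the unit sphere of $\mathbb C^h$. Denote its continuous inverse by $z\mapsto\kappa_z$. The moment vector of $\kappa_z$ is a positive multiple of $z$, and the multiplier is bounded away from zero.

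**Lemma 1.** *Let $\kappa$ be a finitely supported probability measure on $\mathbb T$.*

(a) *If its first $h$ moments vanish, it has at least $h+1$ atoms.*

(b) *If it has at most $h+N$ atoms, where $h,N\ge1$, then some set of $h$ centroids costs at most $256\pi^2N/((h+N)h^2)$.*

*Proof.* (a) Otherwise, the monic polynomial whose roots are the atoms has degree at most $h$. Its integral is zero, but also equals its nonzero constant term.

(b) Put $p=h+N$. If $h<5N$, a regular $h$-gon costs at most $\pi^2/h^2\le6\pi^2N/(ph^2)$.

Let $h\ge5N$, and add atoms of mass zero to have exactly $p$. At least $p/2$ atoms have mass at most $4/p$ and lie within distance $8\pi/p$ of the next atom. Among them, choose $N\le p/6$ atoms, no two of them consecutive. The other $h$ atoms, used as centroids, cost at most $N(4/p)(8\pi/p)^2$. $\square$

**Lemma 2.** *Fix a closed ball in $\mathbb R^n$ and $\varepsilon>0$. For large $m$, there is a continuous map $\mu\mapsto a(\mu)\in\mathbb R^{n\times m}$ on the probability measures on this ball such that $W_2(\mu,\mu_{a(\mu)})\le\varepsilon$.*

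*Proof.* Take a partition of unity $\psi_1,\dots,\psi_T$ on the ball, subordinate to balls $B(y_l,\varepsilon/2)$. Consider the step function on $[0,1]$ that takes the values $y_1,\dots,y_T$ on consecutive intervals of lengths $\int\psi_l\,d\mu$. Its law is within $\varepsilon/2$ of $\mu$. Let $a^i(\mu)$ be its average over $[(i-1)/m,i/m]$. Averaging changes the function on at most $T$ of these $m$ intervals, so the additional error tends to zero uniformly in $\mu$. $\square$

Given positive integers $N,h_1,\dots,h_J$, let
$$X=\prod_{j=1}^J\{(u_j,z_j)\in\mathbb C^N\times\mathbb C^{h_j}\mid \|u_j\|=1,\ \|z_j\|\le1\}.$$
An element $(w_1,\dots,w_J)\in\mathbb T^J$ acts on $X$ by multiplying $u_j$ by $\bar w_j$ and the $l$-th coordinate of $z_j$ by $w_j^l$. It acts on $\mathbb C^{h_j+N-1}$ by multiplying the $l$-th coordinate by $w_j^l$.

**Lemma 3.** *Let $G_j:X\to\mathbb C^{h_j+N-1}$, $j=1,\dots,J$, be continuous and equivariant. Suppose that $\operatorname{Re}\langle G_j,(z_j,0)\rangle>0$ wherever $\|z_j\|=1$. Then the maps $G_j$ have a common zero.*

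*Proof.* Let $L_j$ be the line bundle over $(\mathbb{CP}^{N-1})^J$ associated with the character $w_j$. Its Euler class $x_j$ satisfies $\prod_jx_j^{N-1}\neq0$ in rational cohomology. Put
$$E=\bigoplus_j\bigoplus_{l=1}^{h_j}L_j^{\otimes l},\qquad E'=\bigoplus_j\bigoplus_{l=h_j+1}^{h_j+N-1}L_j^{\otimes l}.$$
The quotient $M=X/\mathbb T^J$ is a disc bundle of $E$, and $(G_j)$ is a section of the pullback of $E\oplus E'$ to $M$.

On $\partial M$, the linear homotopy from this section to $((z_j,0))_j$ has no zero. Its relative Euler class in $H^*(M,\partial M;\mathbb Q)$ is therefore the product of the Thom class of $E$ and $e(E')$. The class $e(E')$ is a nonzero multiple of $\prod_jx_j^{N-1}$, so the product is nonzero by the Thom isomorphism [20]. Hence the section vanishes somewhere. $\square$

**Theorem 1** (Lower estimate for stable rules). *For all $n\ge2$ and $K\ge k\ge1$, one has $\rho(n,k,K)\ge c\,\Phi(n,k,K)$.*

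*Proof.* Put $N=\min\{\lfloor n/2\rfloor,\Delta\}$ and $J=\lfloor2(\Delta-1)/N\rfloor+1$. Then
$$N\ge\tfrac13\min\{n,\Delta\},\qquad J\le3\Delta/N,\qquad (K-k)/N<J/2.\tag{1}$$
If $J>k$, then $\Phi\le C$ and Proposition 2 applies. So assume $J\le k$. Put $h=\lfloor k/J\rfloor$, and choose $h_j\in\{h,h+1\}$ with $\sum_jh_j=k$. Let $v_*$ be the bound in Lemma 1(b). Suppose that stable rules with ratio $\rho\ge1$ exist for all $m$.

a) *A family of data.* Regard $\mathbb C^N$ as a subspace of $\mathbb R^n$. Let $W>1$ be a large number, to be chosen in terms of $\rho,n,k,K$ only. Take points $o_1,\dots,o_J\in\mathbb C^N$ more than $4W$ apart.

For $\xi=((u_j,z_j))_j\in X$, put
$$\theta_j=\min\{1,2\|z_j\|\},\qquad R_j=1+(W-1)(2\|z_j\|-1)_+,$$
$$\nu_j=\theta_j\,\kappa_{z_j/\|z_j\|}+(1-\theta_j)\sum_{l=1}^N|u_{jl}|^2\,\delta_{\bar u_{jl}/|u_{jl}|},$$
where terms with zero coefficient are omitted. The map $\zeta\mapsto o_j+R_j\zeta u_j$ sends $\mathbb T$ to a circle $\Gamma_j$, and $\nu_j$ to a measure $\mu_j$. The group action rotates $\nu_j$ by $w_j$ and multiplies $u_j$ by $\bar w_j$. Hence $\mu_\xi=\frac1J\sum_j\mu_j$ is invariant, and it is continuous in $\xi$.

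Each $\mu_j$ either has at most $h_j$ atoms, or has at most $h_j+N$ atoms on a circle of radius one. Thus $v(\mu_\xi)\le v_*$. Apply Lemma 2 with $\varepsilon=\sqrt{v_*}/2$, take a rule $S$ for the resulting $m$, and put $S_\xi=S(a(\mu_\xi))$. This map is l.s.c. and invariant, and
$$f(S_\xi,\mu_\xi)\le4\rho v_*.\tag{2}$$

b) *Moments of the centroids.* Say that $x$ is *near* $\Gamma_j$ if $\operatorname{dist}(x,\Gamma_j)<R_j$. No point is near two circles. If $x$ is near $\Gamma_j$ and $x'$ is its projection to $\mathbb C^N$, then $\langle x'-o_j,u_j\rangle\ne0$. Let $\zeta_j(x)\in\mathbb T$ be this number divided by its modulus. The Hermitian product is linear in its first argument, so the action multiplies $\zeta_j(x)$ by $w_j$.

Let $F_j$ be the set of $\xi$ for which no point of $S_\xi$ is near $\Gamma_j$. It is closed and invariant. For $\xi\notin F_j$, let $H_j(\xi)\subset\mathbb C^{h_j+N-1}$ consist of the moment vectors of the probability measures on
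$$\{\zeta_j(x)\mid x\in S_\xi \text{ is near }\Gamma_j\}.$$
The map $H_j$ is l.s.c. and equivariant, with nonempty compact convex values.

Suppose that $\|z_j\|=1$, so that $R_j=W$. By (2), all but mass $4J\rho v_*/W$ of $\mu_j$ lies within distance $\sqrt W$ of $S_\xi$. If $x$ is within $\sqrt W$ of $o_j+W\zeta u_j$, then $|\zeta_j(x)-\zeta|\le2/\sqrt W$. Consequently, for large $W$, we have $\xi\notin F_j$, and $H_j(\xi)$ contains a vector $\gamma$ so close to the moment vector of $\kappa_{z_j}$ that
$$\operatorname{Re}\langle\gamma,(z_j,0)\rangle>0.\tag{3}$$
The required size of $W$ is uniform in $\xi$ and independent of $m$ and $S$.

By Michael's theorem [19], an l.s.c. map from a metric space to the nonempty closed convex subsets of a Euclidean space has a continuous selection through each point of its graph. Glue such selections of $H_j$ by a partition of unity, and average over $\mathbb T^J$. We obtain a continuous equivariant selection $\gamma_j$ on $X\setminus F_j$ that satisfies (3) wherever $\|z_j\|=1$.

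c) *Many circles receive no centroid.* Put $\beta_j(\xi)=\min\{1,\operatorname{dist}(\xi,F_j)/\delta\}$, with $\beta_j=1$ if $F_j$ is empty. Take $\delta>0$ so small that $\beta_j=1$ wherever $\|z_j\|=1$. Define
$$G_j=\beta_j\gamma_j-(1-\beta_j)\big(\underbrace{0,\dots,0}_{h_j-1},\ \bar u_{j1}^{\,h_j},\ \bar u_{j2}^{\,h_j+1},\dots,\bar u_{jN}^{\,h_j+N-1}\big).$$
Since $\gamma_j$ is bounded, $G_j$ is continuous on $X$. Lemma 3 gives a common zero $\xi$.

At this point every $\beta_j$ is positive, because $u_j\neq0$. The first $h_j-1$ coordinates of $\gamma_j$ vanish, and all its coordinates vanish if $\beta_j=1$. By Lemma 1(a), at least $h_j$ centroids are near $\Gamma_j$, and at least $h_j+N$ if $\beta_j=1$. Therefore
$$K\ge k+N\,|\{j\mid\beta_j=1\}|.$$
By (1), $\xi$ is within $\delta$ of more than half of the sets $F_j$. Letting $\delta\to0$ and using compactness, we find a point $\xi$ that belongs to more than half of them. There $f(S_\xi,\mu_\xi)\ge1/2$, so (2) gives
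$$\rho\ge\frac1{8v_*}\ge c\,\frac{h+N}{N}\,h^2.$$
Finally, (1) gives $h\ge\max\{1,kN/(6\Delta)\}$, and hence $(h+N)/N\ge K/(6\Delta)$. The assertion follows. $\square$

**Remark 3.** For $n\ge3$, the theorem also holds for rules defined only on pairwise distinct data, the setting of [5]. Carry out the construction in a hyperplane, and add distinct small multiples of its normal vector to the points $a^i(\mu_\xi)$.

## 4 Stable Coverings

**Definition 2.** A finite set in $\mathbb R^d$ is *$q$-coverable* if there are finitely many closed unit balls with nonnegative weights of sum at most $q$, such that the balls containing any given point of the set have total weight at least one.

We want to choose, in an l.s.c. way, about $dq$ slightly larger balls that contain most of a measure with $q$-coverable support. We use three known facts.

- *Random projections* [11]. Let $0<\varepsilon,\delta<1/2$ and $d_0\ge C\varepsilon^{-2}\log(1/\delta)$. A suitably normalized Gaussian map $\Pi:\mathbb R^d\to\mathbb R^{d_0}$ satisfies $\big|\|\Pi y\|-\|y\|\big|\le\varepsilon\|y\|$ with probability at least $1-\delta$, for each fixed $y$.
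- *Kirszbraun's theorem* [12]. A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.
- *Uniform convexity* [3]. For $1<p\le2$,
$$\Big\|\frac{w+w'}2\Big\|_p^2+(p-1)\Big\|\frac{w-w'}2\Big\|_p^2\le\frac{\|w\|_p^2+\|w'\|_p^2}2.\tag{4}$$

The next proof builds a randomized procedure that often returns the same useful answer on two independent samples, which is a weak form of replicability [10]. Random projections were used for replicable clustering in [7], and were combined with Kirszbraun's theorem in [17]. We then fix a short list of random seeds, as in Newman's argument [21]. For each seed we keep all the likely answers, and being likely is an open condition.

**Lemma 4.** *Let $Y\subset\mathbb R^d$ be finite, $|Y|\ge2$, $q\ge1$ and $0<\varepsilon\le1/10$. On the probability measures on $Y$ with $q$-coverable support, there is an l.s.c. map $S$ with values in $\mathbb R^d$ such that*
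$$|S(\mu)|\le Cq\,\varepsilon^{-12}\log^5(2q)\log|Y|,\qquad \mu\{y\mid\operatorname{dist}(y,S(\mu))<1+6\varepsilon\}>\tfrac14 .$$

*Proof.* Put $Q=\lceil32q\rceil$ and $t=\lceil C_1q\varepsilon^{-12}\log^5(2q)\rceil$, where $C_1$ is a large absolute constant. Take $\Pi$ as above, with $\delta=10^{-4}t^{-2}$ and $d_0\le C\varepsilon^{-2}\log t$.

Fix a maximal $\varepsilon$-separated set $Z\subset\mathbb R^{d_0}$. Say that $z\in Z$ *captures* $y$ if $\|\Pi y-z\|\le1+2\varepsilon$. By comparing volumes, each $y$ is captured by at most $(3/\varepsilon)^{d_0}$ points. Put
$$M=2t(3/\varepsilon)^{d_0},\qquad p=1+\frac1{\log M},\qquad g(u)=\sum_{l=1}^Q\frac{1-(1-u)^l}{l}\quad(0\le u\le1).$$
The function $g$ is increasing and concave, with $g'\le Q$ and $ug'(u)=1-(1-u)^Q$.

Let $\mathcal W$ be the set of finitely supported nonnegative vectors on $Z$ with sum at most one. For $w\in\mathcal W$, let $w[y]$ be the total weight of the points that capture $y$. Given $s=(y_1,\dots,y_t)\in Y^t$, let $w^s$ maximize
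$$F_s(w)-\|w\|_p^2,\qquad\text{where }F_s(w)=\frac1t\sum_{j=1}^tg(w[y_j]),$$
over $\mathcal W$. Removing weight from points that capture no $y_j$ improves the objective. Hence $w^s$ exists and has at most $M/2$ nonzero coordinates. It is unique by strict concavity, and nonzero because $g'(0)>0$.

A *seed* consists of $\Pi$ and independent standard exponential variables $(E_z)_{z\in Z}$. The *answer* $A(s)$ is the point $z$ that minimizes $E_z/w^s_z$. This is a standard form of correlated sampling (cf. [13]).

For $w=w^s$ and $w'=w^{s'}$, both answers equal $z$ if
$$E_z/\min\{w_z,w'_z\}<E_{z'}/(w_{z'}+w'_{z'})\quad\text{for all }z'\ne z.$$
The rates of these exponential variables sum to at most 2. Therefore
$$\Pr[A(s)=A(s')=z\mid\Pi]\ge\tfrac12\min\{w^s_z,w^{s'}_z\}.\tag{5}$$

**Claim 1.** *If $s,s'$ are independent samples of size $t$ from one distribution on $Y$, then $\mathbb E\|w^s-w^{s'}\|_1\le10^{-3}$ for every fixed $\Pi$.*

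Compare each maximizer with the midpoint of the two, use (4), and add the resulting inequalities. This gives
$$(p-1)\|w^s-w^{s'}\|_p^2\le2\sup_{\mathcal W}|F_s-F_{s'}|.$$
For a set of at most $Q$ points of $Z$, consider the absolute difference between the fractions of $s$ and of $s'$ that it captures. Let $D$ be the largest such difference. The number $1-(1-w[y])^l$ is the probability that $y$ is captured in $l$ independent draws from $w$, where a draw may be empty. Hence $\sup|F_s-F_{s'}|\le(1+\log Q)D$.

Exchange the $j$-th entries of $s$ and $s'$ independently with probability $1/2$. This preserves their joint law. Only $(M+1)^Q$ subsets of $Z$ matter, so Hoeffding's inequality gives $\mathbb ED\le C\sqrt{Q\log M/t}$. Since $\|w\|_1\le e\|w\|_p$ for vectors with at most $M$ nonzero coordinates,
$$\mathbb E\|w^s-w^{s'}\|_1^2\le C\log M\,\log Q\,\sqrt{Q\log M/t}.$$
As $\log M\le C\varepsilon^{-3}\log t$, this is at most $10^{-6}$ when $C_1$ is large. Claim 1 follows.

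Say that $\Pi$ is *faithful on $s$* if $\|\Pi(y_j-y_l)\|\ge(1-\varepsilon)\|y_j-y_l\|$ for all $j,l$. For $B\subset\{1,\dots,t\}$, call $z$ *useful for $(s,B)$* if it captures $y_j$ for at least $t/(16Q)$ indices $j\in B$. Let $\mathcal E(s,s',B)$ be the event that $\Pi$ is faithful on $s$, that $A(s)=A(s')$, and that this answer is useful for $(s,B)$.

**Claim 2.** *If the entries of $s$ form a $q$-coverable set and $|B|\ge t/2$, then for every $s'$,*
$$\Pr_{\rm seed}[\mathcal E(s,s',B)]\ge\tfrac1{65}-\tfrac12\,\mathbb E_\Pi\|w^s-w^{s'}\|_1.$$

Write $w=w^s$. Differentiate along the segment from $w$ to any $w^*\in\mathcal W$. Optimality, the bound $\|w^*\|_p\le1$, and the inequality $ug'(u)\le1$ give
$$\frac1t\sum_jg'(w[y_j])\,w^*[y_j]\le2.\tag{6}$$

Take a weighted cover as in Definition 2. Move the weight of each ball, divided by $q$, to a point of $Z$ within $\varepsilon$ of its projected center. This defines $w^*\in\mathcal W$. A given point of the ball fails to be captured with probability at most $\delta$. By Markov's inequality, $w^*[y_j]<1/(2q)$ has probability at most $2\delta$. So, with probability at least $0.999$, the map $\Pi$ is faithful on $s$ and $w^*[y_j]\ge1/(2q)$ for all $j$. Fix such a $\Pi$.

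By (6), the average of $g'(w[y_j])$ is at most $4q$. If $w[y_j]<1/Q$, then $g'(w[y_j])\ge Q/2$, so this occurs for at most $t/4$ indices. For all other indices, $w[y_j]\,g'(w[y_j])\ge1/2$. Consequently,
$$\sum_zw_z\varkappa_z\ge\frac18,\qquad\text{where }\varkappa_z=\frac1t\sum_{j\in B:\ z\text{ captures }y_j}g'(w[y_j]).$$
Applying (6) to a unit coordinate vector gives $\varkappa_z\le2$. If $z$ is not useful, then $\varkappa_z<1/16$. Thus the useful points have total $w$-weight at least $1/32$. Summing (5) over them and averaging over $\Pi$ proves Claim 2.

*Fixing the seeds.* There are $|Y|^{2t}2^t$ triples $(s,s',B)$. By Hoeffding's inequality, there is a list of $H\le Ct\log|Y|$ seeds in which every event $\mathcal E(s,s',B)$ occurs with frequency at least its probability minus $10^{-3}$.

Write $\Pi_l$ and $A_l$ for the projection and the answer under the $l$-th seed. Let $Y_{l,z}\subset Y$ be the set captured by $z$ under $\Pi_l$. Put
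$$V_{l,z}=\Big\{\mu\ \Big|\ \Pr_{s\sim\mu^t}[\Pi_l\text{ is faithful on }s,\ A_l(s)=z]>\tfrac1{200}\Big\}.$$
These sets are open, because the probability is a polynomial in $\mu$. Each $\mu$ lies in at most $200H$ of them.

**Claim 3.** *There is a continuous map $x_{l,z}:V_{l,z}\to\mathbb R^d$ such that*
$$\mu\big(Y_{l,z}\setminus B(x_{l,z}(\mu),1+6\varepsilon)\big)<\frac1{3200Q}.$$

Put $\theta=C_2/(\varepsilon^2t)$, with a large absolute constant $C_2$ chosen before $C_1$. Call $x$ admissible at $\mu$ if $\mu(Y_{l,z}\setminus\bar B(x,1+5\varepsilon))<\theta$. This condition is open in $\mu$.

Suppose that no point is admissible at some $\mu\in V_{l,z}$. Reveal a sample one entry at a time, and maintain the smallest ball containing the revealed entries that lie in $Y_{l,z}$, as in [2]. Its center is arbitrary until the first such entry. Call an entry a *miss* if it lies in $Y_{l,z}$ at distance more than $1+5\varepsilon$ from the current center. Each entry is a miss with conditional probability at least $\theta$.

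If $\Pi_l$ is faithful on the sample, Kirszbraun's theorem, applied to $\Pi_ly_j\mapsto y_j$, bounds the final radius by $(1+2\varepsilon)/(1-\varepsilon)\le1+4\varepsilon$. Each miss, except possibly the first, then moves the center by more than $\varepsilon$. The squared radius of a smallest enclosing ball grows by at least the squared displacement of its center. So there are at most $1+2/\varepsilon^2$ misses. For large $C_2$, comparison with a binomial variable of mean $\theta t$ shows that this has probability less than $1/200$. This contradicts $\mu\in V_{l,z}$.

By Remark 2, we can now put $x_{l,z}=\sum_\alpha\lambda_\alpha x_\alpha$ with admissible points $x_\alpha$. We show that the mass in the claim is at most $4\theta/\varepsilon$. This is clear if $\mu(Y_{l,z})\le2\theta$. Otherwise, the balls $B_\alpha=\bar B(x_\alpha,1+5\varepsilon)$ with $\lambda_\alpha>0$ meet pairwise, so their centers are at most 3 apart. For $y$ in one fixed such ball,
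$$\|y-x_{l,z}\|\le1+5\varepsilon+3\sum_{\alpha:\ y\notin B_\alpha}\lambda_\alpha.$$
By Markov's inequality, the mass in question is at most $\theta+3\theta/\varepsilon\le4\theta/\varepsilon$. For large $C_1$, this is less than $1/(3200Q)$. Claim 3 is proved.

Finally, put $S(\mu)=\{x_{l,z}(\mu)\mid\mu\in V_{l,z}\}$. This map is l.s.c. and has the required size. Suppose that $Y_0=\{y\mid\operatorname{dist}(y,S(\mu))\ge1+6\varepsilon\}$ has mass at least $3/4$.

Draw $s,s'$ independently from $\mu^t$, and let $B=\{j\mid y_j\in Y_0\}$. Then $|B|\ge t/2$ with probability at least $1/2$. By Claims 1 and 2, there is a seed $l$ in the list for which
$$\Pr_{s,s'}[\mathcal E(s,s',B)]\ge\tfrac1{130}-\tfrac1{2000}-\tfrac1{1000}>\tfrac1{200}.$$
Fix $s'$ so that the probability over $s$ still exceeds $1/200$, and put $z=A_l(s')$. Then $\mu\in V_{l,z}$. Moreover, $z$ is useful with probability greater than $1/200$, so $\mu(Y_0\cap Y_{l,z})\ge1/(3200Q)$. This contradicts Claim 3. $\square$

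**Theorem 2** (Stable covering theorem). *Let $q\ge1$ and $\varepsilon,\eta\in(0,1]$. Let $\mathcal P$ be the space of finitely supported probability measures on $\mathbb R^d$ with $q$-coverable support, with the weak topology. There is an l.s.c. map $S:\mathcal P\rightrightarrows\mathbb R^d$ such that*
$$|S(\mu)|\le Cdq\big(\varepsilon^{-1}\log(3dq/\eta)\big)^C,\qquad\mu\{x\mid\operatorname{dist}(x,S(\mu))\ge1+\varepsilon\}\le\eta.$$

*Proof.* It suffices to treat $\varepsilon\le1/10$, with $1+9\varepsilon$ and $2\eta$ in the conclusion.

a) *A finite ground set.* In the setting of Lemma 4, call $Y'\subset Y$ admissible if $\mu(Y')>1/4$ and every point of $Y'$ is at distance less than $1+6\varepsilon$ from $S(\mu)$. This is an open condition. With $\lambda_\alpha,Y_\alpha$ from Remark 2, put
$$\mu'(y)=\mu(y)\Big(1-\sum_{\alpha:\ y\in Y_\alpha}\lambda_\alpha(\mu)\Big).$$
This measure is continuous in $\mu$, has $q$-coverable support and mass less than $3/4$, and agrees with $\mu$ at uncovered points. On the open set where it is nonzero, normalize it and repeat. After $O(\log(2/\eta))$ rounds, the union of the selected sets leaves mass at most $\eta$ uncovered.

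b) *Reduction to a finite ground set.* For $\mu\in\mathcal P$ and $l=1,\dots,d$, put
$$\chi_l(\mu,\tau)=\min\Big\{1,\ \frac q\eta\int(5-|\tau-x_l|)_+\,d\mu(x)\Big\},\qquad (T_\mu x)_l=\int_{-\infty}^{x_l}\chi_l(\mu,\tau)\,d\tau.$$
The map $T_\mu$ is 1-Lipschitz and takes values in the cube $[0,25q/\eta]^d$. By Scheffé's lemma, it depends continuously on $\mu$ in the uniform norm.

Call a support point $x$ *light* if $\mu(\bar B(x,2))<\eta/q$. Every unit ball containing a light point has mass less than $\eta/q$. By Definition 2, the light points have total mass at most $\eta$. If a support point $x$ is not light, then $T_\mu$ is a translation on $\bar B(x,2)$.

Take a finite set $Y$ with $\log|Y|\le Cd\log(3dq/(\varepsilon\eta))$ and a partition of unity $(\psi_y)_{y\in Y}$ on the cube, subordinate to the balls $B(y,\varepsilon)$. The measure $\hat\mu(y)=\int\psi_y(T_\mu x)\,d\mu(x)$ is continuous in $\mu$. Its support becomes $q$-coverable after division by $1+\varepsilon$. Part a) therefore gives an l.s.c. map $\hat S(\mu)$ of the required size such that, outside a set of $\mu$-mass at most $\eta$,
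$$\operatorname{dist}(T_\mu x,\hat S(\mu))<(1+\varepsilon)(1+6\varepsilon)+\varepsilon\le1+9\varepsilon.\tag{7}$$

Define
$$S(\mu)=\{x\mid T_\mu x\in\hat S(\mu),\ \chi_l(\mu,x_l)>0\text{ for all }l\}.$$
Each coordinate of $T_\mu$ is monotone, and strictly increasing where $\chi_l>0$. Hence $|S(\mu)|\le|\hat S(\mu)|$.

To check lower semicontinuity, take $x\in S(\mu)$ and a small closed cube around $x$ on which all $\chi_l(\mu,\cdot)$ are positive. For $\mu'$ near $\mu$, they remain positive there, and the image of the cube under $T_{\mu'}$ contains a fixed neighborhood of $T_\mu x$. That neighborhood meets $\hat S(\mu')$, so the cube meets $S(\mu')$.

Finally, a support point that satisfies (7) and is not light lies at distance less than $1+9\varepsilon$ from $S(\mu)$. $\square$

The following form allows many scales at once. We write $|\sigma|$ for the total mass of $\sigma$.

**Corollary 1.** *Let $L_s>0$, $s\in\mathbb Z$, be constants. Let $\sigma(a)$, $a\in\Omega$, be a weakly continuous family of finite measures on $\mathbb R^{n+1}$ with $q$-coverable supports, whose atoms have the form $(a^i/L_s,10s)$. There is an l.s.c. map $S_1:\Omega\rightrightarrows\mathbb R^n$ with*
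$$|S_1(a)|\le Cnq\big(\varepsilon^{-1}\log(3nq/\eta)\big)^C$$
*such that the atoms with $\operatorname{dist}(a^i,S_1(a))\ge(1+\varepsilon)L_s$ have total mass at most $\eta|\sigma(a)|$.*

*Proof.* On the open set where $\sigma\ne0$, apply Theorem 2 to $\sigma/|\sigma|$. Replace each selected point $(x,\tau)$ with $|\tau-10s|<2$ by $L_sx$, and discard the others. $\square$

**Remark 4.** For $\varepsilon=1$, the size can also be bounded by $C(n)q$, with no logarithm. In place of Theorem 2, select all points of $d^{-1/2}\mathbb Z^d$ at distance less than one from the support. The count follows because a $q$-coverable set lies in at most $q$ closed balls of radius 2.

## 5 Upper Estimates for the Ratio

We first attach a length scale to each point, by a variant of the radius of Mettu and Plaxton [18]. Fix an integer $1\le D\le k$. For $a\in\Omega$, put $\tau^2=2v(a)/D$ and define $r(x)>0$ by
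$$\frac1m\sum_{i=1}^m\big(r(x)-\|x-a^i\|\big)_+^2=\tau^2.\tag{8}$$
This function is continuous in $(x,a)$ and 1-Lipschitz in $x$. Write $r_i=r(a^i)$ and $K_0=k+\lfloor D/2\rfloor$.

**Lemma 5.** *A family of pairwise disjoint balls $B(x,r(x))$ has at most $K_0$ members. Moreover,*
$$\frac1m\sum_ir_i^2\le6k\tau^2=\frac{12k}D\,v(a).\tag{9}$$

*Proof.* Fix an optimal set of centroids. By (8), a ball $B(x,r(x))$ containing none of them contributes at least $\tau^2$ to $v(a)$. At most $D/2$ disjoint balls can do so, which proves the first assertion.

Consider an optimal cluster with centroid $x$, mass $\omega$, and contribution $v_x$ to $v(a)$. The triangle inequality in $L^2$ and (8) give $r(x)\sqrt\omega\le\tau+\sqrt{v_x}$. Since $r$ is 1-Lipschitz, its $L^2(\mu_a)$-norm on the cluster is at most $\tau+2\sqrt{v_x}$. Its total norm is therefore at most $\tau\sqrt k+2\sqrt{v(a)}\le(1+\sqrt2)\tau\sqrt k$. $\square$

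Fix $\Lambda\ge1000$, and put
$$b_i=\min_j\Big(r_j+\frac{\|a^i-a^j\|}\Lambda\Big),\qquad\ell(i,j)=\frac{r_i+r_j+\|a^i-a^j\|}{b_i+b_j}.$$
Then $b_i\le r_i$ and $|b_i-b_j|\le\|a^i-a^j\|/\Lambda$. Call $i$ *low* if $r_i=b_i$.

Let $u(i,j)$ be the minimum, over chains from $i$ to $j$ with at least one link, of the largest value of $\ell$ on a link. This is the single-linkage construction, whose stability was studied in [4]. Let $c^i$ be the barycenter of the points $a^j$ with weights $\min\{1,(5-u(i,j))_+\}$. It is well defined when $r_i<2b_i$, since then $u(i,i)<2$. Put
$$S_0(a)=\{c^i\mid r_i<2b_i\},\qquad e_i=\max_j\min\Big\{1,\ (6-u(i,j))_+,\ \Big(\frac{8\|a^i-a^j\|}{\Lambda b_i}-1\Big)_+\Big\}.$$
The functions $b_i,u(i,j),c^i,e_i$ are continuous in $a$. The number $e_i$ detects long chains starting at $a^i$.

**Lemma 6.** *The following assertions hold.*

(a) *The map $S_0$ is l.s.c., and $1\le|S_0(a)|\le K_0$.*

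(b) *For each $i$, there is a low index $j$ with $r_j\le r_i$ and $\|a^i-a^j\|\le\Lambda r_i$.*

(c) *A family of pairwise disjoint balls $B(a^i,\Lambda b_i/8)$ with $e_i>0$ has at most $2000k/\Lambda$ members.*

(d) *If $j$ is low and $\operatorname{dist}(a^j,S_0(a))\ge\Lambda r_j/2$, then $e_i=1$ whenever $a^i\in B(a^j,r_j)$.*

*Proof.* (a) The condition $r_i<2b_i$ is open, and it holds when $r_i$ is minimal. If it holds for $i$ and $i'$, and the balls $B(a^i,r_i)$ and $B(a^{i'},r_{i'})$ meet, then $\ell(i,i')<4$. Hence $\max\{4,u(i,j)\}=\max\{4,u(i',j)\}$ for all $j$, and $c^i=c^{i'}$. Lemma 5 now bounds the number of distinct centroids.

(b) Take an index $j$ attaining the minimum in the definition of $b_i$. Then $b_j\ge b_i-\|a^i-a^j\|/\Lambda=r_j$. The two required inequalities follow from $b_i\le r_i$.

(c) If $e_i>0$, a chain with all links satisfying $\ell<6$ leads from $a^i$ out of $B(a^i,\Lambda b_i/8)$. Inside this ball, $b_j\le9b_i/8$. For a link $(j,j')$ starting inside it, we have
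$$r_j+\|a^j-a^{j'}\|<12b_j+6\|a^j-a^{j'}\|/\Lambda.$$
Thus both $r_j$ and the length of the link are less than $18b_i$.

For each integer $p\ge0$ with $54p+36\le\Lambda/8$, choose a chain point $a^j$, before the first exit, whose distance from $a^i$ lies in $[54pb_i,(54p+18)b_i)$. The corresponding balls $B(a^j,r_j)$ are disjoint and lie in $B(a^i,\Lambda b_i/8)$. There are at least $\Lambda/1000$ of them. Apply Lemma 5 and $K_0\le2k$.

(d) By the definition of $c^j$, some $j'$ has $u(j,j')<5$ and $\|a^j-a^{j'}\|\ge\Lambda r_j/2$. For $a^i\in B(a^j,r_j)$, we have $r_i<2r_j$ and $|b_i-r_j|<r_j/1000$. Hence $\ell(i,j)<3$, so $u(i,j')<5$. Also $\|a^i-a^{j'}\|\ge(\Lambda/2-1)r_j\ge\Lambda b_i/4$. Thus $e_i=1$. $\square$

For $\Lambda=2001k$, part (c) shows that all $e_i$ vanish. Parts (b) and (d) then give $\operatorname{dist}(a^i,S_0(a))\le2\Lambda r_i$. Every ball $B(x,r(x))$ contains a data point $a^i$, and $r_i<2r(x)$. So, for this choice of $\Lambda$,
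$$\operatorname{dist}(x,S_0(a))\le10^4k\,r(x)\qquad(x\in\mathbb R^n).\tag{10}$$

**Theorem 3** (The best ratio of a stable rule). *For all $n\ge2$ and $K\ge k\ge1$,*
$$c\,\Phi(n,k,K)\le\rho(n,k,K)\le C\,\Phi(n,k,K)\log^C(2nk).$$
*If $\Delta\le n$, the logarithmic factor can be omitted, so the ratio has order $k^2K/\Delta$. For each fixed $n\ge2$, the ratio has order $(K/\Delta)^3$.*

*Proof.* The lower estimates follow from Theorem 1. For the upper estimates, take $D=\min\{\Delta,k\}$. Then $K_0\le K$ and $k/D\le K/\Delta$. By (9), (10) and Remark 1,
$$\rho(n,k,K)\le Ck^2K/\Delta.\tag{11}$$
This settles the case $\Delta\le n$.

For the general case, put $\Lambda=1000+C_3\,nk\log^{C_3}(2nk)/\Delta$, with a large absolute constant $C_3$. If $\Lambda>2000k$, then (11) suffices. Otherwise $\Delta\ge4$, and hence $K-K_0\ge\Delta/4$. Construct $S_0$ with this $\Lambda$, and put
$$\sigma(a)=\sum_{i=1}^m\sum_{s\in\mathbb Z}\frac{e_ir_i^2}{m\tau^2}\,\big(1-|s-\log_2b_i|\big)_+\ \delta_{(a^i/(\Lambda2^s),\,10s)}.$$
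This family is continuous, and $|\sigma|\le6k$ by (9).

Take a maximal family as in Lemma 6(c). For each $i$ with $e_i>0$, it contains an index $j$ with $\|a^i-a^j\|<\Lambda(b_i+b_j)/8$. It follows that $7/9<b_j/b_i<9/7$ and $\|a^i-a^j\|<2\Lambda b_i/7$. So each atom indexed by $(i,s)$ lies in the unit ball centered at $(a^j/(\Lambda2^s),10s)$, and at most three values of $s$ occur for each $j$. The support of $\sigma$ is therefore $q$-coverable with $q=6000k/\Lambda$.

Apply Corollary 1 with $\varepsilon=1$ and $\eta=1/(13k)$. For large $C_3$, we get $|S_1|\le\Delta/4$. Hence $S=S_0\cup S_1$ is a stable rule with $K$ centroids.

Let $j$ be low, with $\operatorname{dist}(a^j,S_0)\ge\Lambda r_j/2$. By (8), the ball $B(a^j,r_j)$ has $\mu_a$-mass at least $\tau^2/r_j^2$. Its data points satisfy $r_i\ge b_i>0.999r_j$, and $e_i=1$ by Lemma 6(d). They contribute more than $1/2>\eta|\sigma|$ to $\sigma$. So one of them lies within $2\Lambda2^s<4\Lambda b_i$ of $S_1$, and $\operatorname{dist}(a^j,S)\le5\Lambda r_j$.

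Lemma 6(b) now gives $\operatorname{dist}(a^i,S)\le6\Lambda r_i$ for every $i$. By (9), the ratio is at most $C\Lambda^2K/\Delta$. Together with (11), this proves the general estimate.

For fixed $n$, use Remark 4 and take $\Lambda=1000+C(n)k/\Delta$ instead. The ratio is then at most $C(n)(K/\Delta)^3$. $\square$

**Theorem 4** (Nearly optimal stable rules). *For all $n,k,m\ge1$ and $\varepsilon\in(0,1]$, there is a stable rule with ratio $1+\varepsilon$ and at most*
$$Cnk\big(\varepsilon^{-1}\log(2nk)\big)^{C'}$$
*centroids, where $C$ and $C'$ are absolute constants.*

*Proof.* It suffices to obtain ratio $1+C\varepsilon$ on $\Omega$. Take $D=k$, and let $S_0$ satisfy (10). Put $P=10^4k$ and
$$p_i=\min_x\big(\|a^i-x\|+P\,r(x)\big).$$
These functions are continuous in $a$, and $\operatorname{dist}(a^i,S_0)\le p_i\le Pr_i$.

a) *Target radii.* By Remark 2, there are a partition of unity $(\lambda_\alpha)$ on $\Omega$ and sets $X_\alpha$ of at most $k$ points such that $f(X_\alpha,a)<(1+\varepsilon)v(a)$ whenever $\lambda_\alpha(a)>0$. Following the filtering idea of Lin and Vitter [16], define $R_i>0$ by
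$$R_i^2=(1+\varepsilon)\sum_\alpha\lambda_\alpha\operatorname{dist}(a^i,X_\alpha)^2+\varepsilon r_i^2.$$
By (9) and Markov's inequality,
$$\frac1m\sum_iR_i^2\le(1+15\varepsilon)v(a),\qquad\sum_{\alpha:\ \operatorname{dist}(a^i,X_\alpha)\le R_i}\lambda_\alpha\ge\frac\varepsilon2.\tag{12}$$

Let $\varphi_i\in[0,1]$ be a continuous function of $p_i/R_i$ that equals 0 when $p_i\le(1+\varepsilon)R_i$ and 1 when $p_i\ge(1+2\varepsilon)R_i$. With $L_s=(1+\varepsilon)^s$, put
$$\sigma(a)=\sum_{i=1}^m\sum_{s\in\mathbb Z}\frac{\varphi_ir_i^2}m\,\big(1-|s-1-\log_{1+\varepsilon}R_i|\big)_+\ \delta_{(a^i/L_s,\,10s)}.$$
This family is continuous, and $|\sigma|\le12v(a)$. Every term with positive weight satisfies $R_i<L_s<(1+\varepsilon)^2R_i$.

b) *Each centroid is needed at few scales.* Consider such a term, and let $x\in X_\alpha$ satisfy $\|x-a^i\|\le R_i$. Since $\varphi_i>0$, we have $Pr(x)>\varepsilon R_i$. Also $r(x)\le r_i+R_i\le2R_i/\sqrt\varepsilon$. Therefore
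$$\frac{\sqrt\varepsilon}2\,r(x)\le L_s\le\frac{4P}\varepsilon\,r(x).\tag{13}$$
For a given $x$, at most $C\varepsilon^{-1}\log(2k/\varepsilon)$ integers $s$ satisfy (13).

For every $\alpha$, every $x\in X_\alpha$ and every such $s$, give weight $2\lambda_\alpha/\varepsilon$ to the unit ball centered at $(x/L_s,10s)$. By (12), this shows that the support of $\sigma$ is $q$-coverable with
$$q=Ck\,\varepsilon^{-2}\log(2k/\varepsilon).$$

c) *The cost.* Apply Corollary 1 with $\eta=\varepsilon/P^2$, and put $S=S_0\cup S_1$. This rule has the stated size.

If $\varphi_i<1$, then $\operatorname{dist}(a^i,S_0)\le(1+2\varepsilon)R_i$. If $\varphi_i=1$ and one of the atoms belonging to $i$ is covered, then $\operatorname{dist}(a^i,S_1)\le(1+\varepsilon)^3R_i$. Over the remaining indices, $\frac1m\sum r_i^2\le12\eta\,v(a)$, and each of them satisfies $\operatorname{dist}(a^i,S_0)\le Pr_i$. Consequently,
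$$f(S(a),a)\le\big((1+\varepsilon)^6(1+15\varepsilon)+12\varepsilon\big)v(a)\le(1+C\varepsilon)v(a).\qquad\square$$

**Corollary 2** (The number of centroids needed for stability). *Let $\rho>1$, $n\ge2$ and $k\ge C\sqrt\rho$. The least $K$ for which stable rules with $K$ centroids and ratio $\rho$ exist for all $m$ satisfies*
$$\frac{c\,nk}{\sqrt\rho}\le K\le C(\rho)\,nk\log^C(2nk).$$

*Proof.* The upper estimate is Theorem 4. A finite ratio requires $K\ge k$, so Theorem 1 gives $k\min\{1,n/\Delta\}\le C'\sqrt\rho$ for an absolute constant $C'$. When $k>C'\sqrt\rho$, this forces $K\ge\Delta\ge nk/(C'\sqrt\rho)$. $\square$

**Remark 5.** We do not know whether the logarithmic factors in Corollary 2 and in the general case of Theorem 3 can be removed. The power of $\varepsilon^{-1}$ in Theorem 4 has not been optimized, and Theorem 1 does not cover $n=1$.
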